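# Incentive Design for Agents with Unknown Decision Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how cheaply a principal can steer an agent in a Markov decision process (MDP) to a temporal logic objective without knowing how far ahead the agent plans. We first allow the agent's horizon and reward function to change from plan to plan, and its plans to be abandoned after random outcomes. For such agents we prove a minimax theorem: a single incentive design does as well in the worst case as a principal who knows the agent. In deterministic MDPs, the design is computable in polynomial time. If plans are also always completed, it suffices to pay for each new record low of a potential function, even when the horizon is unbounded. For stochastic MDPs, we give an approximation scheme. We then consider an agent whose horizon is an unknown constant at most $H$. Here ignorance multiplies the cost by a factor of at most $H$, and this is tight. We attain this factor in polynomial time, show that approximation within $H^{1-\beta}$ is NP-hard, and give a fully polynomial approximation scheme for deterministic MDPs.

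## I. Introduction

Suppose that a principal pays an agent to carry out a task, and that the agent weighs only the rewards and payments of the next few stages. Savas, Gupta, Ornik, Ratliff and Topcu [1] modeled this situation by a Markov decision process (MDP) in which the agent plans $N$ stages at a time and the task is a syntactically co-safe linear temporal logic (scLTL) formula. They computed minimum-cost incentives under the assumption that the principal knows $N$ and the agent's reward function. They asked whether $N$ can be inferred, or whether incentives can be designed without it.

A small example shows the difficulty. Two routes to the goal have rewards $(0,-K)$ and $(-K,K)$, and giving up has rewards $(1,0)$. For a payment just above $1$, an agent with horizon one takes the first route and an agent with horizon two takes the second. Forcing both onto a common route costs $K+1$. A good design must therefore let the agent choose. But once there is a choice, a far-sighted agent may collect the payments intended for a short-sighted one and then abandon the task.

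Our contributions are as follows. First, we treat agents whose horizon and reward function are unknown and may change between plans, and who may replan after any random outcome. We determine the optimal worst-case cost, construct a design that attains it up to an arbitrarily small term, and prove that knowing the agent would not lower it (Theorem 1).

Second, we compute the design. In deterministic MDPs this takes polynomial time, and for agents that complete their plans a simple rule with no communication is optimal (Theorem 2). In stochastic MDPs we give an approximation scheme (Theorem 3).

Third, we treat the agent of [1], whose horizon is constant. If $C_n$ is the optimal cost for a known horizon $n$, one design elicits every horizon $N$ and costs arbitrarily little more than $C_1+\dots+C_N$. We prove that this is tight and that, unless P = NP, no efficient algorithm has an essentially better approximation ratio (Theorems 4 and 5).

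**Related work.** The closest result is due to Savas, Gupta and Topcu [2]. They prove that incentive design is PSPACE-hard when the agent has a fixed but unknown reward function, and they obtain a minimax equality when one agent type demands more than all others. Theorem 1 concerns changing types and needs no dominant type. Allowing uncertainty to vary over time is also what makes robust dynamic programming tractable [3]. Albers and Kraft [4] bound the price of a fixed or varying unknown present bias, in a model with penalty fees on task graphs. References [5] and [6] study contracts in MDPs for an agent that is known to be far-sighted.

Our constructions borrow potential-based rewards [7], the martingale dual of optimal stopping [8], Dijkstra's algorithm for games [9], and knapsack-type rounding for constrained MDPs [10]. The rule in Theorem 2 is a high-water-mark contract. Related contracts are studied under a different kind of uncertainty in [11].

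## II. Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the maximum norm by $\|\cdot\|$.

### A. Markov decision processes

**Definition 1.** An *MDP* consists of a finite state set $S$, an initial state $s_0$, finite nonempty action sets $\mathcal A(s)$, and transition probabilities $\mathcal P_{s,a,s'}$. It is *deterministic* if all these probabilities are $0$ or $1$.

The state and action at stage $t=0,1,\dots$ are $X_t$ and $A_t$. We write $\mathcal P_af(s)=\sum_{s'}\mathcal P_{s,a,s'}f(s')$. For a reward function $R(s,a)$, let $V^R_n(s)$ be the maximum expected reward in $n$ stages from $s$.

**Definition 2.** An *$n$-plan* $\pi$ from $s$ is a deterministic $n$-stage policy, which may depend on the states visited. Its *loss* is
$$D_R(\pi)=V^R_n(s)-\mathbb E^\pi\sum_{j<n}R(X_j,A_j)\ge0 .$$

The *cost of control* of [1], indexed here by the number $k$ of remaining stages, is $\phi^R_k(s,a)=V^R_k(s)-R(s,a)-\mathcal P_aV^R_{k-1}(s)$. It is nonnegative, and it vanishes for some action in each state. Telescoping gives
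$$D_R(\pi)=\mathbb E^\pi\sum_{j<n}\phi^R_{n-j}(X_j,A_j).\tag{1}$$

**Definition 3.** An *incentive design* $\Gamma$ specifies, after each history of states, messages and actions, a finite set of messages that the agent may send and a nonnegative payment for each choice of message and action. It is *silent* if it uses no messages.

Unlike the incentive sequences of [1], a design may depend on the history, and messages let it offer a menu. Neither the principal nor the agent randomizes.

### B. Temporal logic objectives

As in [1], we take the product of the MDP with a deterministic automaton for the scLTL formula, whose accepting states we make absorbing. The objective is then to reach a set $B$ that no transition leaves. From now on $S$ denotes the product, and running times refer to its size.

Let $x(s)$ be the maximum probability of reaching $B$ from $s$. States with $x(s)=0$ are *dead*. Let $Z$ consist of $B$ and the dead states, so that no transition leaves $Z$. Put $S_r=S\setminus Z$, assume $s_0\in S_r$, and let $T$ be the hitting time of $Z$.

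An action is *safe* if $\mathcal P_ax(s)=x(s)$, and a plan is safe if almost surely it uses only safe actions. All actions in $Z$ are safe.

**Lemma 1.** *A policy reaches $B$ with probability $x(s_0)$ if and only if, almost surely, it uses only safe actions and $T<\infty$.*

**Proof:** We have $\Pr(X_t\in B)=\mathbb E\,x(X_t)-\mathbb E[x(X_t)\mathbf 1_{T>t}]$. Since $\mathcal P_ax\le x$, the first term is nonincreasing in $t$. It stays equal to $x(s_0)$ exactly when all actions are almost surely safe. Since $x$ has a positive minimum on $S_r$, the second term tends to zero exactly when $T<\infty$ almost surely. $\Box$

Some stationary policy attains $x$ from every state [12, Ch. 10]. Hence the least expected value $\tau(s)$ of $T$ over safe policies from $s$ is finite. Each $s\in S_r$ has a safe action $d(s)$ with $\tau(s)=1+\mathcal P_{d(s)}\tau(s)$.

## III. Problem Statement

Fix a finite set $\mathcal R$ of reward functions and a horizon bound $H$. A *type* is a pair $(R,n)\in\mathcal R\times[H]$. An agent of this type chooses messages and actions for the next $n$ stages, contingent on the states visited. It maximizes its *utility*, the expected sum of rewards and payments over these stages.

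Fix also a set $I$ of state-action pairs after which the agent may reconsider. A time $j\in[n]$ is a *checkpoint* of an $n$-plan $\pi$ if $j=n$ or $(X_{j-1},A_{j-1})\in I$. Let $\Sigma(\pi)$ be the finite set of stopping times that stop at checkpoints.

**Definition 4.** An *agent* $\alpha$ repeats the following steps. It takes a type, which is an arbitrary function of the past. It computes an optimal plan $\pi$ for this type. It then follows the plan until a time $\sigma\in\Sigma(\pi)$, which is selected as an arbitrary function of the past and of $\pi$. When planning, it does not anticipate stopping early.

We make three assumptions.

1. The principal knows the MDP, $\mathcal R$, $H$ and $I$. It observes states, messages and actions, but not types or replanning times.
2. The principal announces its design and is committed to it.
3. The set $I$ contains every state-action pair with more than one possible successor.

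If $I$ contains all pairs, the model includes the agent of [1] and the receding-horizon agent, each with any horizon up to $H$. In a deterministic MDP one may also take $I=\emptyset$, so that all plans are completed.

Let $\mathrm{cost}(\Gamma,\alpha)$ be the supremum of the expected total payment over the agent's ways of breaking ties. We set it to $\infty$ if some tie-breaking reaches $B$ with probability less than $x(s_0)$. The problem is to determine
$$\mathrm{OPT}=\inf_\Gamma\sup_\alpha\mathrm{cost}(\Gamma,\alpha)\ \ge\ \sup_\alpha\inf_\Gamma\mathrm{cost}(\Gamma,\alpha).\tag{2}$$
The right side is the worst-case cost to a principal who knows the agent.

**Lemma 2.** *If an agent of type $(R,n)$ chooses the plan $\pi$, the expected payment over its $n$ stages is at least $D_R(\pi)$.*

**Proof:** Payments are nonnegative, so the optimal utility from $s$ is at least $V_n^R(s)$. $\Box$

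## IV. The Design of Incentives for an Unknown Agent

### A. The budget equation

Consider functions $W:S\to[0,\infty)$ that vanish on $Z$. We think of $W(s)$ as the budget needed when the agent starts a plan at $s$. For $s\in S_r$, define
$$\mathcal FW(s)=\max_{(R,n)}\ \min_{\pi}\ \max\Big\{D_R(\pi)+\mathbb E^\pi W(X_n),\ \max_{\sigma\in\Sigma(\pi)}\mathbb E^\pi W(X_\sigma)\Big\},\tag{3}$$
where $\pi$ ranges over the safe $n$-plans from $s$. The first term covers an agent that completes the plan, and the second covers one that stops early. For $\delta>0$, call $W$ *$\delta$-stable* if $W\ge\delta+\mathcal FW$ on $S_r$. Let $\bar\phi$ be the largest cost of control over all types.

**Lemma 3.** *There is a least $\delta$-stable function $W_\delta$. It satisfies $W_\delta=\delta+\mathcal FW_\delta$ on $S_r$, and $W_\delta\le(\bar\phi+\delta)\tau$.*

**Proof:** Consider the plan that uses $d$ in $S_r$ and actions with zero cost of control in $Z$. By (1), its loss is at most $\bar\phi\,\mathbb E\min(n,T)$. Moreover, $\tau(s)-\mathbb E\tau(X_\sigma)=\mathbb E\min(\sigma,T)\ge1$ for every $\sigma\in\Sigma(\pi)$. Hence $(\bar\phi+\delta)\tau$ is $\delta$-stable.

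The operator $\mathcal F$ is monotone and continuous. The iterates of $\delta+\mathcal F$ from zero therefore increase, stay below every $\delta$-stable function, and converge to a fixed point. $\Box$

The function $W_\delta$ is nondecreasing in $\delta$. Put $W^\star=\lim_{\delta\downarrow0}W_\delta$.

### B. A menu of contracts

Let $W$ be $\delta$-stable. We construct a design $\Gamma_W$ in two steps.

*Step 1: Contracts.* For $s\in S_r$ and a type $(R,n)$, let $\pi$ attain the minimum in (3). Let $\mathbb E_j$ denote expectation under $\pi$ given the first $j$ transitions. Put $Y_n=W(X_n)$ and, for $j<n$,
$$Y_j=\begin{cases}\max\{W(X_j),\ \mathbb E_jY_{j+1}\}&\text{if $j$ is a checkpoint},\\ \mathbb E_jY_{j+1}&\text{otherwise}.\end{cases}\tag{4}$$
Then $Y$ is a nonnegative supermartingale, and backward induction gives $Y_0=\max_\sigma\mathbb E^\pi W(X_\sigma)\le W(s)-\delta$. Define the martingale
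$$M_j=W(s)+\sum_{i=1}^j\big(Y_i-\mathbb E_{i-1}Y_i\big).$$
Since $M_j-Y_j=W(s)-Y_0+\sum_{i=1}^{j}(Y_{i-1}-\mathbb E_{i-1}Y_i)\ge\delta$, we have $M_j\ge0$ and
$$M_j\ge W(X_j)+\delta\quad\text{at every checkpoint } j.\tag{5}$$

The *contract* $(s,R,n)$ prescribes the actions of $\pi$. Its only payment is the bonus $b=\mathbb E_{n-1}[M_n-W(X_n)]$, paid with the last action. By (5) and stability,
$$b\ge\delta,\qquad \mathbb E^\pi b=W(s)-\mathbb E^\pi W(X_n)\ge D_R(\pi)+\delta.\tag{6}$$

*Step 2: Switching.* A history is *open* if it is the initial history, or if it ends in $S_r$ at a checkpoint of the current contract. At an open history ending at $s$, the agent may name any type $(R,n)$ and thereby start the contract $(s,R,n)$. If an unfinished contract is running, this *drops* it together with its bonus. If none is running, the agent must name a type.

There are no other messages. An action other than the prescribed one is a *breach*, which ends all contracts and payments forever.

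**Lemma 4.** *Every agent satisfies $\mathrm{cost}(\Gamma_W,\alpha)\le W(s_0)$.*

**Proof:** We first show that the agent never breaches in $S_r$. Take an optimal plan made at an open history with reward function $R$. Suppose that with positive probability it is at an open history, in state $s$, with $k\ge1$ stages left. By (6), the contract $(s,R,k)$ gives utility at least $V^R_k(s)+\delta$. The plan must therefore receive a positive expected payment from this history on.

Consider the contract in force after the agent's message, up to its next checkpoint. All moves of this stretch except the last lie outside $I$, so they are deterministic by Assumption 3. No further message is available, and nothing is paid before the last move. If the plan breached during the stretch, or ended before completing it, it would surely receive nothing. Hence it completes the stretch and arrives at an open history or in $Z$. No checkpoint of the agent's own plan lies strictly inside the stretch.

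By induction, the plan never breaches in $S_r$, and each of its checkpoints is open or in $Z$. The agent's next plan thus also starts at an open history or in $Z$. It follows that all its actions are safe.

To bound the cost, let $\Lambda_t$ be the current value of $M$ for the contract in force at stage $t$, after the message. Put $\Lambda_t=0$ if there is no such contract. Then $\Lambda_0=W(s_0)$. Writing $\gamma_t$ for the payment at stage $t$, we claim that
$$\mathbb E\big[\gamma_t+\Lambda_{t+1}+\delta\,\mathbf 1_{\text{drop at }t+1}\mid\text{past}\big]\le\Lambda_t .$$
At the last action of a contract, this follows from the definition of $b$, since $\Lambda_{t+1}=W(X_{t+1})$. At an earlier action, it follows from the martingale property and (5). At a breach in $Z$, or with no contract in force, the left side is zero.

Summing over $t$, the expected total payment plus $\delta$ times the expected number of drops is at most $W(s_0)$. Each completed contract pays at least $\delta$, so almost surely there are finitely many contracts. Every stage before $T$ belongs to a contract, so $T<\infty$. Lemma 1 finishes the proof. $\Box$

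The agent need not report its true type. The martingale reserves enough money for a switch at any checkpoint, so the budget suffices whichever contracts the agent picks.

### C. Optimality of the design

**Theorem 1.** *In every MDP,*
$$\inf_\Gamma\sup_\alpha\mathrm{cost}(\Gamma,\alpha)=\max_\alpha\inf_\Gamma\mathrm{cost}(\Gamma,\alpha)=W^\star(s_0).$$
*The designs $\Gamma_{W_\delta}$ approach this value as $\delta\downarrow0$.*

**Proof:** Lemma 4 gives $\mathrm{OPT}\le W^\star(s_0)$. By (2), it suffices to find one agent that costs at least $W^\star(s_0)$ under every design.

Define an agent $\alpha^\delta$ from (3) with $W=W_\delta$. At $s\in S_r$, it takes a type attaining the outer maximum. It completes its plan if the plan is unsafe or if the first term attains the inner maximum. Otherwise it stops at a maximizing $\sigma$. In $Z$ it follows a fixed rule.

Suppose that $\mathrm{cost}(\Gamma,\alpha^\delta)<\infty$, and fix a tie-breaking. By Lemma 1, almost surely all plans are safe. Let $\xi_k$ be the state at which plan $k=0,1,\dots$ starts, and let $p_k$ be the payment collected while following it. Lemmas 2 and 3 give
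$$W_\delta(\xi_k)\le\delta\,\mathbf 1_{\xi_k\in S_r}+\mathbb E\big[p_k+W_\delta(\xi_{k+1})\mid\text{past}\big].$$
Since $\xi_k\in S_r$ implies $T>k$, summing over $k<r$ yields
$$W_\delta(s_0)\le\mathrm{cost}(\Gamma,\alpha^\delta)+\delta\,\mathbb E\min(r,T)+\|W_\delta\|\Pr(T>r).\tag{7}$$

There are finitely many states, types, plans and stopping times. Hence one agent $\alpha^\star$ equals $\alpha^\delta$ along a sequence $\delta\downarrow0$. Take any design with finite cost against $\alpha^\star$. In (7), bound $\|W_\delta\|$ by $\|W_1\|$, let $\delta\downarrow0$ along this sequence, and then let $r\to\infty$. Since $T<\infty$ almost surely, we obtain $W^\star(s_0)\le\mathrm{cost}(\Gamma,\alpha^\star)$. $\Box$

The next example shows that Assumption 3 cannot be removed.

**Example 1:** Let $H=2$, $I=\emptyset$ and $\mathcal R=\{R_1,\dots,R_m\}$. From $s_0$, action $a$ leads uniformly to one of $y_1,\dots,y_m$, where the agent can enter $B$ or quit to a dead state. Under $R_i$, quitting at $y_i$ has reward $1$. A second action $a'$ at $s_0$ leads to $B$ in two stages with rewards $(0,-1)$. All other rewards are zero.

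A known agent costs at most $1/m$: the principal induces $a'$ if the first horizon is one, and $a$ otherwise. Now take a design that works for all agents. If some type $(R_i,2)$ takes $a'$, it costs at least $1$. Otherwise, consider the plan with the largest expected payment among these types. Type $(R_j,2)$ could copy this plan and quit at $y_j$, so the plan must be paid at least $1$ at every $y_j$. The two sides of (2) thus differ by a factor of at least $m$. $\triangleleft$

## V. Computation of an Optimal Design

For statements about running time, all data are rational and $H$ is written in unary.

### A. Deterministic MDPs

We order the states as in Dijkstra's algorithm. Start with $G_0=B$, $u_0=0$, and $U=0$ on $B$. For $i=1,\dots,|S_r|$ and $s\in S_r\setminus G_{i-1}$, let
$$w_i(s)=\sup_{(R,n)}\ \min_\pi\ \big[D_R(\pi)+U(X_n)\big].\tag{8}$$
Here $\pi$ ranges over the $n$-plans from $s$ that are in $G_{i-1}$ at all checkpoints, and $\min\emptyset=\infty$. Choose $z_i$ minimizing $w_i$, and put
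$$U(z_i)=u_i=\max\{u_{i-1},w_i(z_i)\},\qquad G_i=G_{i-1}\cup\{z_i\}.$$

For $\delta>0$, define a potential by $\Phi(z_i)=u_i+i\delta$, with $\Phi=0$ on $B$ and $\Phi=\infty$ on dead states. When $U(s_0)<\infty$, the *record design* pays
$$\gamma_t=\mu_t-\mu_{t+1},\qquad\text{where }\ \mu_t=\min_{j\le t}\Phi(X_j).\tag{9}$$
It is silent, and besides the current state it remembers one number.

**Theorem 2.** *Let the MDP be deterministic.*

*(a) For every $I$, we have $\mathrm{OPT}=U(s_0)$. This value, and a design costing at most $U(s_0)+|S|\delta$, are computable in polynomial time.*

*(b) Let $I=\emptyset$, and allow $\mathcal R$ to be infinite and $H=\infty$. Both sides of (2) equal $U(s_0)$. If this value is finite, the record design leads every agent to $B$ and pays at most $U(s_0)+|S|\delta$.*

**Proof:** *Lower bound.* Fix $\epsilon>0$ and a finite $\ell>0$, and put $\bar u_i=\min(u_i,\ell)$. We construct agents $\alpha^{(i)}$ with the following property. Under any design, from any history ending outside $G_{i-1}$, the agent either never reaches $B$ or collects at least $\bar u_i-i\epsilon$.

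If $u_i=u_{i-1}$, reuse $\alpha^{(i-1)}$, or take any agent if $i=1$. Otherwise $w_i\ge u_i$ on $S_r\setminus G_{i-1}$. At such a state, the agent takes a type for which the minimum in (8) is at least $\bar u_i-\epsilon$. If its plan has a checkpoint outside $G_{i-1}$, it stops there and repeats. If this leads to a dead state or goes on forever, $B$ is never reached.

In the remaining case, the agent completes a plan admitted in (8). This plan ends at some $z_j$ with $j<i$, or in $B$, in which case we put $j=0$. By Lemma 2, it collects at least $\bar u_i-\epsilon-\bar u_j$. Continuing as $\alpha^{(j)}$ if $j\ge1$ gives the property. Taking $z_i=s_0$, $\epsilon\downarrow0$ and $\ell\to\infty$ shows that the right side of (2) is at least $U(s_0)$.

*Upper bounds.* Suppose that $s\in S_r$ and $\Phi(s)<\infty$. By (8), every type $(R,n)$ has a plan from $s$ with
$$\Phi(s)\ge\delta+D_R(\pi)+\Phi(X_n)\tag{10}$$
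and with $\Phi(s)\ge\delta+\Phi(X_j)$ at every checkpoint. The plan is safe because it does not end in a dead state.

In case (a), every $u_i$ is finite. Indeed, by induction each earlier $z_j$ has a successor in $G_{j-1}$ (take $n=1$). Some state of $S_r\setminus G_{i-1}$ has a successor in $G_{i-1}$, and from that state there are paths of every length that stay in $G_{i-1}$ after the first move.

Thus $\Phi$, reset to zero on dead states, is $\delta$-stable. Lemma 4 applies, with the plans from (8) as contracts. Each minimum in (8) is a shortest-path problem in a graph with $n+1$ layers, which proves (a).

In case (b), the payments (9) sum to at most $\Phi(s_0)$ on every path. Call $t$ a *record time* if $\Phi(X_t)=\mu_t$. At a record time outside $B$, an agent with $k\ge1$ stages left can secure $V^R_k(X_t)+\delta$, by (10).

Consider an optimal $n$-plan that starts at a record time $t$ outside $B$. Let $t'$ be its last record time up to $t+n$. Nothing is paid between $t'$ and $t+n$. If $t'<t+n$, then $X_{t'}\notin B$, since every time in $B$ is a record time. The rest of the plan then gives at most $V^R_{t+n-t'}(X_{t'})$, contradicting optimality.

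So the plan ends at a record time. It also receives a positive payment, so $\mu_{t+n}<\mu_t$. Since time $0$ is a record time, the agent reaches $B$ within $|S|$ plans. $\Box$

The cost is often finite even for unbounded horizons. Suppose that rewards lie in $[0,1]$ and that the MDP, before taking the product, is strongly connected with diameter $\Delta$. Let $\mathrm{dist}(s)$ be the distance to $B$ in the product. The potential equal to $(1+\delta)\mathrm{dist}+\Delta$ outside $B$ satisfies (10). To see this, take a shortest path to $B$, return to the starting location, follow the agent's favorite path, and truncate after $n$ stages. The proof of (b) then gives $\mathrm{OPT}\le\mathrm{dist}(s_0)+\Delta$.

### B. Stochastic MDPs

**Theorem 3.** *Let all rewards lie in $[0,1]$, and let $\eta\in(0,1]$ be rational. In time polynomial in the input size, $\|\tau\|$ and $1/\eta$, one can compute a design whose worst-case cost is at most $W_{3\eta}(s_0)$. This bound tends to $\mathrm{OPT}$ as $\eta\downarrow0$. It exceeds by at most $3\eta L$ the worst-case cost of any design under which $\mathbb ET\le L$ for all agents.*

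In particular, suppose that every safe policy has $\mathbb ET\le L$ from every state, as for a task with a deadline. Then an $\epsilon$-optimal design is computable in time polynomial in the input size, $L$ and $1/\epsilon$.

**Proof:** We first approximate $\mathcal FW$ when the values of $W$ are multiples of $\eta$. Let $\kappa=\eta/(H|S|)$, and let $\lceil\cdot\rceil_\kappa$ round up to a multiple of $\kappa$. Define $\hat Y$ as in (4), rounding up each summand of each conditional expectation. Then $Y_0\le\hat Y_0\le Y_0+\eta$.

The process $\hat Y$ is a nonnegative supermartingale that dominates $W$ at checkpoints. It can therefore replace $Y$ in Step 1 whenever $\hat Y_0\le W(s)-\delta$. Let $\hat{\mathcal F}$ be (3) with $\hat Y_0$ in place of the maximum over $\sigma$. Then $\mathcal FW\le\hat{\mathcal F}W\le\mathcal FW+\eta$.

Fix $R$. Let $g_k(s,y)$ be the minimum of $\mathbb E[W(X_k)-\sum_{j<k}R(X_j,A_j)]$ over safe $k$-plans from $s$ with $\hat Y_0=y$. We have $g_0(s,W(s))=W(s)$, and $g_0=\infty$ otherwise. For $k\ge1$,
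$$g_k(s,y)=\min_{a\text{ safe},\,(y_{s'})}\Big[-R(s,a)+\sum_{s'}\mathcal P_{s,a,s'}\,g_{k-1}(s',y_{s'})\Big]$$
subject to
$$\sum_{s'}\Big\lceil\mathcal P_{s,a,s'}\max\{y_{s'},\ \mathbf 1_{(s,a)\in I}W(s')\}\Big\rceil_\kappa=y ,$$
where the sums run over the possible successors.

All relevant $y$ are multiples of $\kappa$ in $[0,\|W\|+\eta]$. We process the successors one at a time and store the best objective for each partial sum of the constraint. This takes time polynomial in the input size and $\|W\|/\eta$. The numbers have polynomial length because the recursion has depth at most $H$. Finally,
$$\hat{\mathcal F}W(s)=\max_{(R,n)}\min_y\max\{V^R_n(s)+g_n(s,y),\ y\}.$$

Now start from $W=0$. While some $s\in S_r$ has $W(s)<\eta+\hat{\mathcal F}W(s)$, increase $W(s)$ by $\eta$. This preserves $W\le W_{3\eta}$, because the new value is less than $3\eta+\mathcal FW_{3\eta}(s)=W_{3\eta}(s)$. By Lemma 3 and $\bar\phi\le H$, there are at most $|S|(H+3)\|\tau\|/\eta$ increases.

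At termination, Step 1 and Lemma 4 apply with $\delta=\eta$ and $\hat Y$. The stored minimizers give the prescribed actions and the values of $\hat Y$ and $M$ as play proceeds. The last assertion follows from (7) with $\delta=3\eta$ and $r\to\infty$. $\Box$

Exact computation is at least as hard as solving simple stochastic games [13].

**Proposition 1.** *Computing the value of a stopping simple stochastic game reduces in polynomial time to computing $\mathrm{OPT}$ with $H=2$ and $|\mathcal R|=1$.*

The proof is in Appendix A.

## VI. Incentive Design for a Constant Unknown Horizon

We now return to the agent of [1]. The reward function $R$ is known, and we omit it from the notation. The agent $\alpha_N$ always has horizon $N$ and completes every plan. We call its groups of $N$ stages *blocks*. Put
$$C_N=\inf_\Gamma\mathrm{cost}(\Gamma,\alpha_N),\qquad \mathrm{OPT}_c=\inf_\Gamma\max_{N\le H}\mathrm{cost}(\Gamma,\alpha_N).$$

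### A. Eliciting the horizon

**Theorem 4.** *For every $\epsilon>0$, one can compute in polynomial time a design under which each $\alpha_N$ with $N\le H$ reports $N$ at stage $0$ and costs at most $C_1+\dots+C_N+\epsilon$. Consequently,*
$$\max_{N\le H}C_N\le\mathrm{OPT}_c\le H\max_{N\le H}C_N .$$

**Proof:** Let $c_N$ be the minimum of $\mathbb E\sum_{t<T}\phi_{N-(t\bmod N)}(X_t,A_t)$ over policies that reach $B$ with probability $x(s_0)$. By [1, Secs. IV–V], it is attained by a deterministic policy $\rho_N$ that depends only on the state and $t\bmod N$ and is computable in polynomial time. Lemma 2 and (1) give $c_N\le C_N$.

At stage $0$, the agent selects a contract $N\in[H]$. This contract prescribes $\rho_N$ in $S_r$ and allows any action in $Z$. A breach ends all payments. At the end of block $k=0,1,\dots$, the contract pays the costs of control incurred in $S_r$ during that block, plus $\epsilon2^{-N-k-1}$. At the end of the first block, it also pays the fee
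$$e_N=\sum_{n<N}(c_n+\epsilon2^{-n}).$$
Under obedience, its expected total payment is at most $e_{N+1}$. The same bound holds for every behavior, since a breach only cancels payments.

Consider $\alpha_N$. A contract $n>N$ pays nothing within its horizon. A contract $n<N$ gives utility at most $V_N(s_0)+e_{n+1}\le V_N(s_0)+e_N$. By (1), contract $N$ gives strictly more, so the agent selects it.

At $s\in S_r$ with $k$ stages left in a block, obedience gives more than $V_k(s)$, and a breach gives at most $V_k(s)$. The agent therefore obeys, and it costs at most $e_{N+1}$. $\Box$

Offering contract $N$ alone, without its fee, shows that $C_N=c_N$. The contracts do not depend on $H$. If every positive integer is allowed as a report, the same guarantee therefore holds with no bound on $N$.

### B. Matching lower bounds

**Theorem 5.** *(a) For every $H$, there is a deterministic MDP with $C_1=\dots=C_H=1$ and $\mathrm{OPT}_c=H$.*

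*(b) For every fixed $\beta\in(0,1)$, it is NP-hard to approximate $\mathrm{OPT}_c$ within a factor of $H^{1-\beta}$.*

**Proof:** Both parts use the following construction, with an integer $K>1$. At $s_0$, one action leads to an absorbing dead state with zero reward. For each $n\in[H]$, another action starts *branch $n$*. The branch occupies stages $0,\dots,2H-1$ and then enters $B$, where rewards are zero.

For $t\in[H]$, let $f_n(t)$ be the reward accumulated in the first $t$ stages of branch $n$. We will always have $f_n(t)\le0$, and $f_n(t)\le-K$ for $t<n$. Stages $n,\dots,H-1$ offer no choice. Stages $H,\dots,2H-1$ have zero reward, and each offers an exit onto a dead path. The only nonzero reward of this path is $K$, at its $(n+1)$st stage, counting the exit as the first. Thus $V_m(s_0)=0$ for all $m\le H$.

Suppose that a design costs less than $K$ for all horizons. Then $\alpha_m$ takes branch $m$. Indeed, on a branch $n>m$, its first block has loss at least $K$. On a branch $n<m$, one of its blocks starts in stages $H,\dots,2H-1$, and that block has loss at least $K$.

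Fix a tie-breaking. Let $\pi_m$ be the first plan of $\alpha_m$, and let $p_m$ be its expected payment. For $n<m$, the agent $\alpha_m$ could copy the messages and actions of $\pi_n$. Hence
$$p_m+\mathbb E^{\pi_m}f_m(m)\ \ge\ p_n+\mathbb E^{\pi_n}f_n(m).\tag{11}$$

*(a)* Let $K=H+1$. Make each branch a single path, with $f_n(t)$ equal to $-K$, $-1$ or $0$ according as $t<n$, $t=n$ or $t>n$. On branch $n$, the first block of $\alpha_n$ has loss $1$. Later blocks have loss zero, because the exit rewards are beyond its horizon. Hence $C_n=1$.

For a design that costs less than $K$, Lemma 2 gives $p_1\ge1$, and (11) gives $p_{n+1}\ge p_n+1$. So $p_N\ge N$ for every $N$. With Theorem 4, this gives $\mathrm{OPT}_c=H$.

*(b)* Take a CNF formula with $v$ variables and $c$ clauses. Put $H=v+1+K(c+1)$ and $Q=2^vK$. For $k\in[K]$, let $n_k=v+2+(k-1)(c+1)$. We set $f_n(t)=-Q$ except as specified below.

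- For $n\le v+1$, branch $n$ is a single path with $f_n(n)=0$.
- For $n=n_k+j$ with $j\in[c]$, branch $n$ is a single path with $f_n(n)=0$. If $k<K$, also $f_n(n_{k+1})=0$.
- For $n=n_k$, the agent enters the branch *active*. At each stage $i\in[v]$, an active agent chooses a literal of variable $i$ and then becomes inactive with probability $1/2$. An inactive agent has no choice before stage $H$, and its state records the last literal chosen. On all paths, $f_n(n)=-1$. For $j\in[c]$, we set $f_n(n+j)=0$, unless the agent became inactive right after choosing a literal of clause $j$.

The stage rewards are the successive differences of $f_n$. They are determined by the state and action, and the MDP has size polynomial in $H$.

Suppose that the formula is unsatisfiable and that some design costs less than $K$. The plan $\pi_{n_k}$ is deterministic, so all literals that it ever chooses belong to one assignment. Some clause $j$ is false under this assignment, and then $f_{n_k}(n_k+j)=0$ almost surely. For $k<K$, two applications of (11) give
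$$p_{n_{k+1}}-1\ \ge\ p_{n_k+j}\ \ge\ p_{n_k}.$$
Since $p_{n_1}\ge1$, we obtain $p_{n_K}\ge K$, a contradiction. Hence $\mathrm{OPT}_c\ge K$.

Suppose instead that the formula is satisfiable. Fix a satisfying assignment and let $\eta=1/(2H)$. Pay $n\eta$ at the $n$th stage of branch $n$, and pay $\eta$ for each refused exit. At the $n_k$th stage of branch $n_k$, also pay $2^v$ if the agent chose the fixed assignment and remained active throughout. For an agent that follows the assignment, this prize has expectation $1$.

The agent $\alpha_m$ obtains utility $m\eta$ on branch $m$. It obtains at most $0$ from the dead state or a branch $n>m$. On a branch $n<m$ it obtains at most $n\eta$: if it pursues a prize there, it satisfies every clause, and so $\mathbb Ef_n(m)\le-2^{-v}Q\le-1$. Thus $\alpha_m$ takes branch $m$. It never exits, because refusing is paid and the exit rewards are beyond its horizon. Hence $\mathrm{OPT}_c\le1+2H\eta=2$.

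Finally, choose $K=(3(v+c+2))^{\lceil1/\beta\rceil}$. Since $K\le H\le K(v+c+2)$, we have $H^{1-\beta}\le K/3$, which is less than the gap $K/2$. $\Box$

Part (b) uses random transitions. Without them, the optimum can be approximated arbitrarily well.

**Proposition 2.** *For a deterministic MDP, a design with cost at most $(1+\epsilon)\mathrm{OPT}_c+\epsilon$ for all $N\le H$ is computable in time polynomial in the input size and $1/\epsilon$.*

The proof is in Appendix B.

## VII. Conclusions and Future Directions

We determined what a principal loses by not knowing the agent's decision horizon. If the horizon and reward function may change, and plans may be revised after random outcomes, it loses nothing in the worst case. If the horizon is constant, it loses a factor of at most $H$. This factor is tight, and in stochastic MDPs it is essentially the best approximation ratio achievable in polynomial time unless P = NP.

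Several questions remain. We have not determined the optimal silent design in stochastic MDPs, or the optimal design when Assumption 3 fails. The reduction in Theorem 5(b) relies on deterministic designs, and lotteries may allow better approximations. Finally, our designs depend on the history, so they need not hide the objective in the sense of [1].

## Appendix A. Proof of Proposition 1

A simple stochastic game has max, min and average vertices, each with two successors, and two sinks with values $0$ and $1$. It is *stopping* if all strategies reach a sink almost surely. Its value vector $\nu$ is the least nonnegative vector that takes these values at the sinks and is at least the maximum, minimum or average over the successors at the respective vertices [13].

Make every vertex a state, with the start vertex as $s_0$. Every edge takes two stages and passes through a new state with a single action. Max and min vertices have one action per edge, and average vertices have one random action. The two edges out of a max vertex have rewards $(1,0)$ and $(0,2)$.

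Each sink has an edge to an absorbing state that forms $B$. Sink $1$ also has an action with reward $1$ that leads to an absorbing dead state. This is the only unsafe action. All other rewards are zero, and $I$ contains all pairs.

At a max vertex, horizon one has loss $0$ on the first edge and loss $1$ on the second. For horizon two these losses are reversed.

Let $W$ be $\delta$-stable. At an intermediate state, $W$ is at least its value at the successor. At a max vertex with successors $y_1,y_2$, it is therefore at least $\min(W(y_i),1)$ for both $i$. At min and average vertices, it is at least the minimum or the average over the successors. At sink $1$, it is at least $1$. Hence $\min(W,1)\ge\nu$, and $\mathrm{OPT}\ge\nu(s_0)$.

Conversely, extend $\nu$ by zero on $Z$, and give each intermediate state the value of its successor. At every vertex, each horizon has a safe move with $D+\mathbb E\nu(X_1)\le\nu(X_0)$. From an intermediate state, make the forced move and, for horizon two, continue with the horizon-one move. This shows that $\mathcal F\nu\le\nu$.

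Let $\bar\tau$ be the maximum expected value of $T$ over safe policies, which is finite because the game is stopping. Then $\nu+\delta\bar\tau$ is $\delta$-stable for every $\delta>0$. Theorem 1 gives $\mathrm{OPT}=\nu(s_0)$. $\Box$

## Appendix B. Proof of Proposition 2

Let $d_N(y,y')$ be the least loss of an $N$-stage path from $y$ to $y'$. An *$N$-route* is a sequence $s_0=y_0,\dots,y_r$ joined by such paths, with $y_r\in B$ and all earlier states in $S_r$. Its cost is $\sum_{i<r}d_N(y_i,y_{i+1})$.

Consider choosing a route and a fee $e_N\ge0$ for each $N\le H$ so as to minimize the largest sum of route cost and fee. For all $N<m\le H$ and $k\in[r]$ with $kN\le m$, we require the $N$-route to satisfy
$$e_N+\sum_{i<k}V_N(y_i)+V_{m-kN}(y_k)\le e_m+V_m(s_0).\tag{12}$$
We claim that the value of this program is $\mathrm{OPT}_c$.

Given a design of finite cost, let the $N$-route consist of the states at which $\alpha_N$ starts its blocks, up to the first one in $B$. Let $V_N(s_0)+e_N$ be the utility of its first block. Each later block has utility at least $V_N(y_i)$. Since $\alpha_m$ can copy $k$ blocks and then act freely, (12) holds. The payments to $\alpha_N$ are at least its route cost plus $e_N$.

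Conversely, take a solution of the program and a small $\eta>0$. At stage $0$, offer one contract per route, with a breach ending all payments. Contract $N$ prescribes the least-loss paths and pays $d_N+\eta$ at the end of each block. It also pays $e_N+NH\eta$ at the end of the first block. By (12), every $\alpha_m$ strictly prefers its own contract, and it then obeys. The cost exceeds the program's objective by at most $(H^2+r)\eta$, where $r$ is the length of the longest route. This proves the claim.

To test a budget $C$, process $N=H,\dots,1$ in this order. Choose the largest $e_N$ for which some route satisfies the budget and (12). Raising $e_m$ only relaxes the constraints for smaller $N$. The procedure therefore finds nonnegative fees exactly when $C$ is feasible.

It remains to carry out each step efficiently. Assume $\epsilon\le1$. If $\bar C=\max_NC_N$ is zero, use Theorem 4. Otherwise, note that removing cycles after block $H$ lets us assume $r\le H+|S|$. Round each $d_N$ up to a multiple $\hat d_N$ of $\kappa=\epsilon\bar C/(2(H+|S|))$. This raises the value of the program by at most $\epsilon\bar C/2$.

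Fix $N$. For $k\ge1$, let $b_k(y)$ be the minimum of $e_m+V_m(s_0)-V_{m-kN}(y)$ over $N<m\le H$ with $m\ge kN$. Put $b_k=\infty$ if there is no such $m$ or if $k=0$. Let $J_k(y,q)$ be the largest admissible value of $e_N+\sum_{i<k}V_N(y_i)$ when $y_k=y$ and the rest of the route may have rounded cost at most $q$.

We have $J_k(y,q)=-\infty$ if $q<0$, if $y$ is dead, or if $k>H+|S|$. Otherwise, $J_k(y,q)=b_k(y)$ for $y\in B$, and for $y\in S_r$,
$$J_k(y,q)=\min\Big\{b_k(y),\ \max_{y'}J_{k+1}\big(y',\,q-\hat d_N(y,y')\big)-V_N(y)\Big\}.$$
The largest fee is $\max_q\min\{C-q,\ J_0(s_0,q)\}$.

By Theorem 4, it suffices to let $C$ and $q$ range over the multiples of $\kappa$ up to $(H+1)\bar C$, and there are polynomially many of these. The least feasible $C$ is at most $\mathrm{OPT}_c+\epsilon\bar C\le(1+\epsilon)\mathrm{OPT}_c$. Taking $\eta=\epsilon/(H^2+H+|S|)$ completes the proof. $\Box$
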